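# NORMALIZED SPECTRAL ROUTING IN TIME: MIDPOINT SPLITS WITHOUT MONOTONE EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Degree normalization can destroy the chronological order of a Fiedler vector. We ask whether it can also change the balanced split that routes observations to an ensemble. For equally spaced observations, any nonconstant nonincreasing affinity kernel, and every $\mu\in[0,1]$, we prove that the leading centered eigenvector of $W-\mu D$ is simple, antisymmetric, and of one sign on each half. Normalized spectral routing is therefore midpoint blocking, up to ties that we identify exactly, whenever the Fiedler value is at most one. This condition is automatic if the kernel's diagonal is retained or some pair is nonadjacent, and it is unnecessary for strictly decreasing convex or log-concave kernels. The theorem also covers kernel PCA, classical scaling, and the Bethe Hessian. Its proof replaces monotone vectors by an invariant cone of vectors with superadditive partial sums. Irregular sampling has a different answer: a decaying kernel yields contiguous normalized splits for all observation times if and only if it is log-concave.

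## 1 INTRODUCTION

A spectral partition of a time series is a new training allocation only if it differs from cutting the series in half. Anonymous (2027) shows that it often does not. For the combinatorial Laplacian of any strictly decreasing temporal kernel, balanced Fiedler routing equals midpoint blocking, so matched ensembles make identical predictions. For the normalized Laplacian, the usual choice in spectral clustering, that paper proves the equality only for unweighted paths and bands. Can normalization turn some other decreasing kernel into a different intervention?

The existing argument cannot decide this. It deduces the split from monotonicity of the Fiedler vector, and normalization breaks monotonicity on graphs with as few as six vertices (Proposition 4). Time reversal makes the eigenvectors even or odd, but does not say which kind comes first. An even Fiedler vector would route the beginning and the end of the series to the same learners.

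We first exclude this outcome for equally spaced observations. The result concerns the whole family $W-\mu D$, which runs from the affinity matrix to the negative Laplacian. It assumes only that affinity does not increase with lag. The main step is to show that, on even vectors, both ends of the family respect one property: among windows of a given length, the window at the boundary has the least mass.

We then remove equal spacing. Here the split and the order are equivalent requirements on the kernel, and both hold exactly when it is log-concave. Exponential and Gaussian kernels always give blocks. Power laws $(1+t)^{-p}$ give blocks on a regular clock, but not on every irregular one.

## 2 Related Work

Atkins et al. (1998) prove that the combinatorial Laplacian of a Robinson matrix has a monotone Fiedler vector. This is the mechanism behind the case $\mu=1$ below and behind Theorem 3 and Corollary 4 of Anonymous (2027), the closest work, from which we take the routing problem. Exact normalized results include the linear kernel (Fogel et al., 2016) and circulant Robinson matrices, whose degrees are constant (Recanati et al., 2018). Total positivity and stochastic monotonicity give ordered eigenvectors under stronger hypotheses (Karlin, 1968; Keilson & Kester, 1977; Schriever, 1983). The sufficiency half of Theorem 5 is this classical argument, adjusted for a deleted diagonal. Our contribution there is the converse.

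Cantoni & Butler (1976) give the even–odd decomposition of centrosymmetric matrices. Diaconis et al. (2008) compute the classical scaling of an exponential kernel, find an odd but nonmonotone leading eigenfunction, and relate its parity to centrosymmetry. Theorem 1 establishes that parity for all decreasing kernels and all finite sizes.

For the Dirichlet fractional Laplacian on a ball, antisymmetry of the second eigenfunction was proved by Fall et al. (2021) and Benedikt et al. (2022). These are continuous relatives of the case $\mu=0$. Our use of shifted eigenvectors as test vectors is a discrete version of their derivative and polarization ideas. With an added potential, a nonlocal second eigenfunction can change sign more than once (Andrews & Chen, 2025), so the degree term needs its own argument. Our cone is described by additivity inequalities of the kind studied by Gomory & Johnson (1972). Its invariance uses the known fact that three uniform variables can have a constant sum (Rüschendorf & Uckelmann, 2002).

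## 3 Equally Spaced Observations

Let $s\ge3$ and $W_{ij}=\psi(|i-j|)$ for $i,j\in[s]$, where

$$\psi(1)\ge\psi(2)\ge\cdots\ge\psi(s-1)\ge0,\qquad \psi(1)>\psi(s-1). \tag{1}$$

The diagonal value $\psi(0)\ge0$ is arbitrary. Anonymous (2027) takes it to be zero. Write $d=W\mathbf 1$, $D=\operatorname{diag}(d)$, and

$$w=\max\{k:\psi(k)=\psi(1)\},\qquad q=\min\{\lfloor s/2\rfloor,\ s-w-1\}.$$

A vector is *even* if $f_{s+1-i}=f_i$ and *odd* if $f_{s+1-i}=-f_i$. A *split vector* is an odd vector that is positive on $\{1,\dots,q\}$ and zero on $\{q+1,\dots,s-q\}$. The *balanced split* of a vector separates its $\lceil s/2\rceil$ largest coordinates from the rest.

If $s\ge2w+1$, then $q=\lfloor s/2\rfloor$, and the balanced split of a split vector is the midpoint split. Every strictly decreasing kernel is in this case. If $s\le2w$, the median is tied, and breaking ties chronologically again gives the midpoint split.

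### 3.1 A parity theorem for decreasing kernels

**Theorem 1 (The leading centered direction is odd).** *Assume (1) and let $\mu\in[0,1]$. The maximizer of*

$$\frac{f^\top(W-\mu D)f}{f^\top f}\qquad\text{over } f\ne0,\ \mathbf 1^\top f=0, \tag{2}$$

*is unique up to scaling and is a multiple of a split vector.*

Among odd vectors this follows from Perron–Frobenius, so the work lies in excluding even ones. Appendix A constructs a cone of nonnegative even vectors that $W-\mu D$ preserves, modulo constants and after a scalar shift. Translating the cone's leading eigenvector by one site shows that its eigenvalue lies strictly below the maximum in (2). The resolvent at that maximum therefore preserves the cone. An even maximizer would then have constant sign, which is incompatible with zero sum (Appendix B).

### 3.2 When normalized routing is blocking

Let $1=\theta_1>\theta_2\ge\cdots\ge\theta_s$ be the eigenvalues of $D^{-1}W$. The normalized Fiedler value is $1-\theta_2$. An eigenvector $f$ for $\theta_2$ is a random-walk Fiedler vector, and $D^{1/2}f$ is the symmetric normalized one.

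**Theorem 2 (Normalized routing equals midpoint blocking).** *Assume (1) and any one of the following:*

*(a) $\theta_2\ge0$;*

*(b) $\psi$ is strictly decreasing and convex on $\{1,\dots,s-1\}$;*

*(c) $\psi$ is positive, strictly decreasing, and log-concave on $\{1,\dots,s-1\}$.*

*Then $\theta_2$ is simple, and both normalized Fiedler vectors are split vectors up to sign. Oriented positive at the first vertex, they have the midpoint split as a balanced split, and it is the only one exactly when $s\ge2w+1$. Condition (a) holds if $\psi(0)\ge\psi(s-1)$, or if $s\ge5$ and $\psi(s-3)\le\psi(1)/2$.*

Part (a) follows from Theorem 1 at $\mu=\theta_2$. It covers every nonconstant decreasing kernel matrix with its diagonal retained. With the diagonal deleted, it covers every incomplete graph and every kernel that halves by lag $s-3$. Parts (b) and (c) add nearly flat complete graphs (Appendix C).

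Each child of a midpoint split is an interval with the same kernel. If the hypotheses hold at every parent, recursive routing returns the midpoint blocks. As observed by Anonymous (2027), ensembles with matched allocations and seeds then coincide on every sample. That paper's threshold $2w+1$ for bands thus extends to general kernels, with $w$ read as the length of the initial plateau. Part (b) also proves the contiguity of the 360 normalized exponential-kernel splits that it checks numerically.

**Corollary 3 (Other spectral routers).** *Under (1), each of the following is unique up to scaling and is a multiple of a split vector:*

*(a) the leading centered direction of kernel PCA with matrix $W$, or of classical scaling with squared dissimilarities $C-\psi(|i-j|)$ for $i\neq j$, where $C\ge\psi(1)$;*

*(b) the eigenvector for the second-largest eigenvalue of $W$, or for the second-smallest eigenvalue of the Bethe Hessian $(r^2-1)I-rW+D$ with $r\ge1$ (Saade et al., 2014);*

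*(c) the second eigenvector of the regularized operator $(D+\tau I)^{-1}W$ with $\tau\ge0$ (Qin & Rohe, 2013), provided $\theta_2\ge0$.*

### 3.3 The order can fail

**Proposition 4 (A nonmonotone Fiedler vector).** *Let $s\ge6$, $\psi(0)=0$, $\psi(1)=2$, and $\psi(k)=1$ for $k\ge2$. The random-walk Fiedler vector can be oriented so that $f_2>f_1>0>f_s$.*

*Proof.* Here $W=\mathbf 1\mathbf 1^\top-I+A$, where $A$ is the adjacency matrix of the path. The odd vector $h_i=\sin(2\pi i/(s+1))$ satisfies $h^\top Wh=\{2\cos(2\pi/(s+1))-1\}h^\top h>0$. Since $h^\top D\mathbf 1=0$, we have $\theta_2>0$, and Theorem 2 makes $f$ a split vector. The first row of $Wf=\theta_2Df$ reads $f_2-f_1=\theta_2sf_1>0$. □

No argument that establishes chronological ordering can therefore prove Theorem 2. Nor does reflection symmetry suffice. For $s=4$ and the nonmonotone kernel $(\psi(0),\dots,\psi(3))=(0,1,1,2)$, the odd eigenvalues of $D^{-1}W$ are $-1/2$ and $-1/3$. The nontrivial even eigenvalue is $-1/6$, and the split is $\{1,4\}\mid\{2,3\}$.

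## 4 Irregular Observation Times

Let $\Psi:[0,\infty)\to(0,\infty)$ be continuous and strictly decreasing to zero. For times $t_1<\cdots<t_s$ with $s\ge3$, set $W_{ij}=\Psi(|t_i-t_j|)$ for $i\ne j$ and $W_{ii}=0$. In this section, routing uses the random-walk Fiedler vector.

**Theorem 5 (Log-concavity is necessary and sufficient).** *If $\log\Psi$ is concave, then for all observation times $\theta_2$ is simple and its eigenvector is strictly monotone, so recursive routing is midpoint blocking. If $\log\Psi$ is not concave, there are times for which $\theta_2$ is simple and the balanced split is noncontiguous under either orientation and every tie rule.*

Log-concavity orders the rows of the transition matrix by likelihood ratio. If it fails anywhere, two dense bursts of observations followed by two single observations produce an inversion. Remote observations have almost no degree, yet each counts toward the median. Appending them moves the median onto the inversion without disturbing it (Appendix D).

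For example, $(1+t)^{-p}$ with $p>0$ is convex but not log-concave, as is any nontrivial mixture of two exponentials. For these kernels normalized routing is redundant on every regular grid, but is a different allocation on some irregular ones.

## 5 Discussion and Conclusion

On a regular clock, the midpoint split is more robust than the ordering previously used to derive it. Normalization and centering can rearrange coordinates within each half, but under the stated hypotheses they never exchange observations between the halves. On an irregular clock, this protection holds for all observation times exactly when the kernel is log-concave. Theorem 5 shows that routing can differ from blocking, not that it predicts better.

One regular-clock case remains unresolved: a complete graph with $\psi(0)<\psi(s-1)$ whose kernel is flat enough that $\theta_2<0$ and satisfies neither (b) nor (c) of Theorem 2. Extending Theorem 1 to $\mu\ge-1/(s-1)$ would settle it. Lemma 10 proves that extension only for strictly decreasing convex kernels, and we know no counterexample for the others.

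## A An Invariant Cone

For an even vector $u$, let $F_u(x)=\sum_{1\le i\le\min(x,s)}u_i$ for $x\in\mathbb Z$. For integers $a,b\ge0$ with $c:=s-a-b\ge0$, define

$$\Delta_u(a,b)=F_u(a+b)-F_u(a)-F_u(b)=F_u(s)-F_u(a)-F_u(b)-F_u(c). \tag{3}$$

The first expression is the mass of the window $(a,a+b]$ minus that of $(0,b]$. The second uses evenness and shows that $\Delta_u$ is symmetric in $a,b,c$. It vanishes when any of them is zero, and adding a constant vector to $u$ leaves it unchanged. Set

$$E=\{u\text{ even}:u_1=0\},\qquad K=\{u\in E:\Delta_u\ge0\}.$$

Since $\Delta_u(a,1)=u_{a+1}-u_1$, every $u\in K$ is entrywise nonnegative.

For $1\le k<s/2$, let $\chi_k$ be the indicator of $\{k+1,\dots,s-k\}$. Its mass on $(a,a+b]$ is $(\min\{b,\ s-2k,\ a+b-k,\ s-k-a\})_+$. The last two entries are at least $b-k$, so this mass is smallest at $a=0$. Hence $\chi_k\in K$. These vectors form a basis of $E$, so $K$ is a closed, pointed, convex cone with nonempty interior in $E$.

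For $1\le r\le s-2$, let $(B_r)_{ij}=\mathbf 1\{|i-j|\le r\}$ and $L_r=\operatorname{diag}(B_r\mathbf 1)-B_r$. Both preserve evenness. In the next two proofs, $F=F_u$ and $\Delta=\Delta_u$.

### A.1 Band affinities

**Lemma 6.** *If $u\in K$, then $\Delta_{B_ru}\ge0$.*

*Proof.* Fix $a,b,c$. The mass of $B_ru$ on $(x,x+b]$ is

$$S(x)=\sum_{t=-r}^{r}\{F(x+b+t)-F(x+t)\},$$

and $\Delta_{B_ru}(a,b)=S(a)-S(0)$.

Suppose first that $a,b,c\ge r$. On $\{-r,\dots,r\}$, define $\sigma(t)=t+r+1$ for $t<0$ and $\sigma(t)=t-r$ for $t\ge0$. This is a permutation. So is $t\mapsto t+\sigma(t)$, which takes the values $-r+1,-r+3,\dots,r-1$ for $t<0$ and $-r,-r+2,\dots,r$ for $t\ge0$. Reindexing gives

$$S(a)-S(0)=\sum_{t=-r}^r\Delta(a+t,\ b+\sigma(t))+\sum_{t=-r}^rF(t).$$

All arguments of $\Delta$ are admissible because $a,b,c\ge r$, and every term is nonnegative.

Otherwise, symmetry lets us assume $b<r$. Cancelling common terms gives

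$$S(x)=\sum_{t=r-b+1}^{r}\{F(x+b+t)-F(x-t)\},$$

where every $t$ is positive. The window $(a-t,a+b+t]\cap[s]$ has length $\ell\ge\min(b+t,s)$. Its mass is at least $F(\ell)$ because $\Delta\ge0$, and $F(\ell)\ge F(b+t)$ because $u\ge0$. Since $F(b+t)$ is the corresponding term of $S(0)$, we obtain $S(a)\ge S(0)$. □

### A.2 Band Laplacians

**Lemma 7.** *If $u\in K$, then $\Delta_{L_ru}\le s\Delta_u$.*

*Proof.* The flux across $x$ is

$$\Phi(x):=-F_{L_ru}(x)=\sum_{z=1}^r\ \sum_{i=(x-z)_++1}^{x\wedge(s-z)}(u_{i+z}-u_i).$$

Since $L_ru$ sums to zero, (3) gives $\Delta_{L_ru}(a,b)=\Phi(a)+\Phi(b)+\Phi(c)$. The inner sum telescopes, because $u_{i+z}-u_i=\Delta(i,z)-\Delta(i-1,z)$. Using $\Delta(0,z)=\Delta(s-z,z)=0$, we find $\Phi(x)=G(x)-H(x)$, where

$$G(x)=\sum_{z=1}^{r\wedge(s-x)}\Delta(x,z),\qquad H(x)=\sum_{z=1}^{r\wedge x}\Delta(x-z,z).$$

For $0\le z\le b$,

$$\Delta(b-z,z)+\Delta(a,b)=\Delta(a,z)+\Delta(c,a+z),$$

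since both sides equal $F(a+b)-F(a)-F(z)-F(b-z)$. Summing over $1\le z\le r\wedge b$ gives

$$H(b)+(r\wedge b)\Delta(a,b)=\sum_{z=1}^{r\wedge b}\Delta(a,z)+\sum_{z=a+1}^{a+(r\wedge b)}\Delta(c,z). \tag{4}$$

Add (4) over the three cyclic permutations of $(a,b,c)$. On the right, $\Delta(a,z)$ occurs for $1\le z\le r\wedge b$ and for $b<z\le b+(r\wedge c)$. These ranges cover $1\le z\le r\wedge(b+c)$, which is the range of $G(a)$. The same holds for $b$ and $c$, and all terms are nonnegative. Therefore

$$G(a)+G(b)+G(c)\le H(a)+H(b)+H(c)+s\Delta(a,b),$$

which is the claim. □

The smaller cone of unimodal vectors would not work. For $s=6$ and $u=(0,1,1,1,1,0)$, the vector $tu-L_3u$ decreases from its second coordinate to its third for every $t$.

## B Proof of Theorem 1

Write $M=W-\mu D$ and let $\kappa$ be the maximum in (2). A nonzero $f\perp\mathbf 1$ is a maximizer exactly when $(\kappa I-M)f\in\mathbb R\mathbf 1$. The maximizers and zero thus form a subspace that is invariant under reflection. It suffices to identify the best odd vector and to exclude even maximizers.

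### B.1 Odd vectors

**Lemma 8.** *Assume (1), and let $\mu\ge0$ or $q=\lfloor s/2\rfloor$. Among odd vectors, the maximizer of (2) is unique up to scaling and is a multiple of a split vector.*

*Proof.* In the coordinates $i\le\lfloor s/2\rfloor$, $M$ acts on odd vectors by the symmetric matrix

$$O_{ij}=\psi(|i-j|)-\psi(s+1-i-j)-\mu d_i\mathbf 1\{i=j\}.$$

Its off-diagonal entries are nonnegative. For $2\le i\le q$ and $j=\max(1,i-w)$, we have $1\le i-j\le w<s+1-i-j$, so $O_{ij}>0$. The leading $q\times q$ block is therefore irreducible.

If $q<i\le\lfloor s/2\rfloor$, every lag from $i$ is at most $w$. Row $i$ then has no off-diagonal entries, and $d_i\ge d_1$. Hence $O_{ii}=\psi(0)-\psi(1)-\mu d_i<O_{11}$. The largest eigenvalue belongs only to the leading block, and Perron–Frobenius applies. □

### B.2 The leading eigenvalue of the cone

Adding a multiple of $I$ or $\mathbf 1\mathbf 1^\top$ to $W$ changes (2) by a constant. We may therefore assume

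$$W=\sum_{r=1}^{s-2}\nu_rB_r,\qquad \nu_r=\psi(r)-\psi(r+1)\ge0,\qquad \nu_w>0.$$

Then $M=\sum_r\nu_r\{(1-\mu)B_r-\mu L_r\}$. The increments $d_{i+1}-d_i=\psi(i)-\psi(s-i)$ are nonincreasing, and they are nonnegative for $i<s/2$. So $d$ is concave, and

$$d-d_1\mathbf 1=\sum_{1\le k<s/2}(d_{k+1}-d_k)\chi_k\in K. \tag{5}$$

Define $Z:E\to E$ by $Zu=Mu-(Mu)_1\mathbf 1$, and put $\gamma=s\sum_r\nu_r$. For $u\in K$, Lemmas 6 and 7 give $\Delta_{Zu}=\Delta_{Mu}\ge-\gamma\Delta_u$. Hence $Z+\gamma I$ maps $K$ into itself.

A linear map that preserves a closed, pointed, convex cone with nonempty interior has its spectral radius as an eigenvalue, with an eigenvector in the cone (Berman & Plemmons, 1994, Chapter 1, Theorem 3.2). Write the spectral radius of $Z+\gamma I$ as $\alpha+\gamma$. There is then a nonzero $u\in K$ with $Zu=\alpha u$.

**Lemma 9.** *We have $\alpha<\kappa$.*

*Proof.* Put $Q=\alpha I-M$, so that $Qu\in\mathbb R\mathbf 1$. Let $u^\pm_i=u_{i\pm1}$, with $u_0=u_{s+1}=0$. Because $u_1=u_s=0$, these shifts preserve the sum, the norm, and the Toeplitz form $u^\top Wu$. The vectors $h^\pm=u^\pm-u$ are nonzero and sum to zero, so $(h^\pm)^\top Qu=0$. Thus $(h^\pm)^\top Qh^\pm=(u^\pm)^\top Qu^\pm-u^\top Qu$. Adding the two identities and using concavity of $d$,

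$$(h^+)^\top Qh^++(h^-)^\top Qh^-=\mu\sum_{i=2}^{s-1}(d_{i-1}-2d_i+d_{i+1})u_i^2\le0.$$

Suppose $\alpha\ge\kappa$. Both terms on the left are then nonnegative, so both vanish. It follows that $\alpha=\kappa$ and that $h^\pm$ are maximizers.

In particular, $Qu^+=Qh^++Qu\in\mathbb R\mathbf 1$. Since $u^+$ vanishes at $s-1$ and $s$,

$$0=(Wu^+)_{s-1}-(Wu^+)_s=\sum_{j=2}^{s-1}\nu_{s-j}u_j.$$

All terms are nonnegative and $\nu_w>0$. So $u_{s-w}=0$, and by evenness $u_{w+1}=0$.

The vector $h=h^+-h^-=u^+-u^-$ is odd. It is nonzero at the site preceding the first nonzero entry of $u$, so it is also a maximizer. Since $h_1=u_2\ge0$, Lemma 8 makes $h$ a split vector. But $k=\min(w,s-w-1)$ satisfies $1\le k\le q$ and $u_{k+1}=0$. Therefore $h_k=-u_{k-1}\le0$, a contradiction. □

### B.3 Excluding even maximizers

By Lemma 9, the series

$$(\kappa I-Z)^{-1}=\sum_{n\ge0}\frac{(Z+\gamma I)^n}{(\kappa+\gamma)^{n+1}}$$

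converges and maps $K$ into itself. Suppose $f$ is an even maximizer, and write $f=f_1\mathbf 1+v$ with $v\in E$. Subtract the first coordinate from the constant vector $(\kappa I-M)f$ and use $M\mathbf 1=(1-\mu)d$. This gives

$$(\kappa I-Z)v=(1-\mu)f_1\,(d-d_1\mathbf 1).$$

By (5), $f=f_1(\mathbf 1+y)$ for some $y\in K$. Since $y\ge0$, the constraint $\mathbf 1^\top f=0$ forces $f=0$, a contradiction. All maximizers are therefore odd, and Lemma 8 completes the proof. □

## C Normalized and Related Operators

### C.1 Convex kernels at negative $\mu$

**Lemma 10.** *If $\psi$ is strictly decreasing and convex on $\{1,\dots,s-1\}$, Theorem 1 also holds for $\mu=-\varepsilon$ with $0<\varepsilon\le1/(s-1)$.*

*Proof.* By Lemma 8, it suffices to exclude an even maximizer $f$. Let $k$ be the first index at which $f$ attains either its maximum or its minimum. Choose the sign so that $f_k=\max f>0$. Zero sum gives $\min f\ge-(s-1)f_k$.

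For $1\le i<s/2$ and $0\le j<s/2$, put

$$g_i=f_{i+1}-f_i,\quad \bar f_i=\tfrac12(f_i+f_{i+1}),\quad \bar d_i=\tfrac12(d_i+d_{i+1}),\quad C_{ij}=\psi(|i-j|)-\psi(s-i-j).$$

Then $C_{ij}>0$ for $j\ne i$, and $C_{i0}=d_{i+1}-d_i$. Differencing $(\kappa I-M)f\in\mathbb R\mathbf 1$ and using evenness gives

$$(\kappa-\varepsilon\bar d_i)g_i-\sum_{1\le j<s/2}C_{ij}g_j=C_{i0}(f_1+\varepsilon\bar f_i). \tag{6}$$

Convexity makes $C_{ij}$ nondecreasing in $j$ on $\{0,\dots,i-1\}$. For $i\ge k$, summation by parts therefore yields

$$\sum_{j=1}^{k-1}C_{ij}g_j=C_{i0}(f_k-f_1)+\sum_{j=1}^{k-1}(C_{ij}-C_{i,j-1})(f_k-f_j)\ge C_{i0}(f_k-f_1). \tag{7}$$

Let $p_i=(-g_i)_+\mathbf 1\{i\ge k\}$. This vector is nonzero, because $f$ attains its minimum in $(k,\lceil s/2\rceil]$. Whenever $p_i>0$, we have $\bar f_i>\min f$, and (6) and (7) imply

$$R_i:=(\kappa-\varepsilon\bar d_i)p_i-\sum_{1\le j<s/2}C_{ij}p_j\le-C_{i0}(f_k+\varepsilon\bar f_i)<0.$$

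Define $h_i=p_i$ and $h_{s-i}=-p_i$ for $1\le i<s/2$, with all other entries zero. Then $\mathbf 1^\top h=0$. Since $d_{s-i}=d_{i+1}$, we have $h^\top(\kappa I-M)h=2\sum_ip_iR_i<0$. This contradicts the definition of $\kappa$. □

### C.2 Proof of Theorem 2

The trace of $D^{-1}W$ is nonnegative, so $\theta_2\ge-1/(s-1)$. Under (a) or (b), the conclusion of Theorem 1 therefore holds for $M=W-\theta_2D$. Odd vectors are $D$-orthogonal to $\mathbf 1$, so the form of $M$ is nonpositive on them.

Suppose $\theta_2$ had an even eigenvector $f$. The form would be nonnegative on the plane spanned by $\mathbf 1$ and $f$, which contains a nonzero even vector of zero sum. That vector would do at least as well in (2) as every odd vector, a contradiction. The eigenspace is invariant under reflection, so it consists of odd vectors. Each has quotient zero in (2) and is thus a maximizer. This proves simplicity and the sign pattern.

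Under (c), Lemma 11 below gives a simple eigenvalue and a strictly monotone eigenvector. Simplicity makes it even or odd, and monotonicity excludes even. It is therefore a split vector up to sign.

Multiplication by $D^{1/2}$ preserves split vectors. If $s\ge2w+1$, a split vector has at most a central zero, and its balanced split is unique. If $s\le2w$, then $q<\lceil s/2\rceil<s-q$, so its zero entries straddle the median.

Finally, any nonzero odd $h$ with $h^\top Wh\ge0$ implies (a). For $h=e_1-e_s$, this form equals $2\{\psi(0)-\psi(s-1)\}$. For $s\ge5$ and $h=e_1+e_2-e_{s-1}-e_s$, it is at least $4\psi(1)-8\psi(s-3)$. □

### C.3 Proof of Corollary 3

Part (a) is Theorem 1 with $\mu=0$. In the other cases, the eigenvectors in question form the null space of $W-\mu D-\beta I$ for some $\beta$. For (b), take $\mu=0$ or $\mu=1/r$. For (c), let $\mu$ be the second eigenvalue and $\beta=\mu\tau$. Then $\mu<1$, and $\mu\ge0$ by Sylvester's law of inertia. In each case the leading eigenvector is simple, positive, and even by Perron–Frobenius. The first two paragraphs of Appendix C.2 apply with this vector in place of $\mathbf 1$, using the standard inner product in (b) and the one given by $D+\tau I$ in (c). □

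## D Proof of Theorem 5

### D.1 Sufficiency

**Lemma 11.** *Let $s\ge3$, and let $W$ be symmetric with positive off-diagonal entries and a constant nonnegative diagonal. Suppose that, for each $i<s$, the ratio $W_{i+1,l}/W_{il}$ is nondecreasing over $l\notin\{i,i+1\}$, is below one for $l<i$, and is above one for $l>i+1$. Then $\theta_2$ is simple and has a strictly monotone eigenvector.*

*Proof.* Let $P=D^{-1}W$, $T_i(j)=\sum_{l>j}P_{il}$, and $(\nabla f)_i=f_{i+1}-f_i$. Summation by parts gives $\nabla P=N\nabla$, with $N_{ij}=T_{i+1}(j)-T_i(j)$. The eigenvalues of $N$ are $\theta_2,\dots,\theta_s$.

Fix $i$ and merge the destinations $i$ and $i+1$. The merged destination has equal weight in rows $i$ and $i+1$ of $W$. The ratio of these rows is therefore nondecreasing and nonconstant. For any cut $j\ne i$, its average under row $i$ is strictly larger to the right of the cut than to the left. Hence $N_{ij}>0$.

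Perron–Frobenius, applied to $N$ plus a large multiple of $I$, shows that $\theta_2$ is simple with a positive eigenvector. If $Pf=\theta_2f$ and $f\ne0$, then $\nabla f$ is a nonzero multiple of that eigenvector. □

For a strictly decreasing log-concave kernel and $\delta>0$, the ratio $\Psi(x)/\Psi(x+\delta)$ exceeds one and is nondecreasing in $x$. Taking $\delta=t_{i+1}-t_i$ verifies the hypothesis of Lemma 11. The same check with $\delta=1$ applies under Theorem 2(c). The lemma applies again to each child with at least three vertices, and splits of two vertices are trivial.

### D.2 Necessity

If the continuous function $\log\Psi$ is not concave, there are $a,\delta>0$ with $\Psi(a+\delta)^2<\Psi(a)\Psi(a+2\delta)$. Put $b=a+\delta$ and $\rho(x)=\Psi(x)/\Psi(x+\delta)$. Then $\rho(a)>\rho(b)>1$.

Allow coincident times for the moment. Place $n$ observations at $-\delta$, $n$ at $0$, one at $a$, and one at $b$. Zero-sum vectors supported on one burst have negative eigenvalues. The other four eigenvalues of $D^{-1}W$ are those of the chain lumped by location.

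As $n\to\infty$, that chain converges to one that always jumps into a burst. The limiting eigenvalues are $1,\theta^*,0,0$, where

$$\theta^*=\frac{\Psi(0)-\Psi(\delta)}{\Psi(0)+\Psi(\delta)}\in(0,1).$$

The eigenvector for $\theta^*$ is $(-1,1,y(a),y(b))$, where

$$y(x)=\frac{\rho(x)-1}{\theta^*(\rho(x)+1)},\qquad\text{so}\qquad y(a)>y(b)>0.$$

For large $n$, it follows that $\theta_2$ is simple and positive, with an eigenvector satisfying

$$f_1<f_{2n+2}<f_{2n+1}. \tag{8}$$

By continuity, these properties persist when the coincident times are separated slightly.

Now append one observation at a time $t\to\infty$. Its degree $d_*$ tends to zero, and its entries in $D^{-1/2}WD^{-1/2}$ are at most $\sqrt{d_*/d_j}$. This matrix therefore converges to its previous value bordered by zeros, while the old degrees converge to their previous values. For large finite $t$, $\theta_2$ remains simple and positive, and (8) still holds.

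Repeat this step until $2n$ observations have been appended, so that $s=4n+2$. The only contiguous balanced split is $\{1,\dots,2n+1\}\mid\{2n+2,\dots,s\}$. By (8), a coordinate in the right half lies strictly between two coordinates in the left half. No orientation or tie rule can produce this split. □
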